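# The Price of Passing Only Coefficients: Minimax Rates for Repeated Reluctant Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reluctant Transfer Learning (RTL) adapts the regression model behind an individualized treatment rule (ITR) to a new site, using nothing from the source except its fitted coefficients. The output is again a coefficient vector, so it can be handed to a third site, and then to a fourth. We ask how much such a chain can learn. Suppose that each site has $n$ patients and that at most $s$ of the $p$ coefficients change between consecutive sites. We consider every method that, like RTL, estimates the shift from the pseudo-outcomes. Up to logarithmic factors, the minimax squared error per site in a long chain is $s^{2/3}p^{1/3}/n$. With access to all earlier data it is $s/n$, so no penalty, weighting or tuning scheme avoids a polynomial loss. In orthogonal designs, methods that treat the coefficients separately have the slower minimax rate $\sqrt{sp}/n$, which a Huber penalty attains. The lower bounds come from an entropy balance. The optimal method stores a random sketch of past data in the estimation errors of a few coefficients.

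## 1 Introduction

The sites of a clinical study rarely finish together, and they often cannot exchange patient records. Oh and Qian (2025) proposed RTL for estimating ITRs when source records are unavailable. The target site receives a coefficient vector and subtracts its predictions from the local outcomes. It fits a penalized regression to these pseudo-outcomes and adds the result to the vector it received. Oh and Qian analyze one transfer and list online updating as future work. Their bound on the squared error has order $p/n$ when both sites have $n$ patients, which is what the target achieves alone. It is natural to hope that repeating the transfer would accumulate the information of many sites.

The existing theory of a single transfer encourages this hope. Closely related two-step estimators were studied by Bastani (2021) and Li et al. (2022). The Transfer Lasso of Takada and Fujisawa (2020) contains the Lasso on pseudo-outcomes as a special case, and their experiments apply it repeatedly. Such methods reach sparse rates when the incoming estimate is accurate. In a chain, however, that estimate was produced by the same kind of update.

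Work on continual learning improves the chain by changing what is transmitted. Li et al. (2025) quantify the benefit of retaining curvature information between two tasks. Guo et al. (2026) observe that recursively transmitting an $\ell_1$-penalized estimate propagates earlier penalty subgradients, and they design a transmitted state that reproduces the pooled Lasso. Lower bounds are known for learners with few bits of memory or communication (Shamir, 2014; Steinhardt and Duchi, 2015; Braverman et al., 2016). They do not apply here, because RTL passes $p$ real numbers at unlimited precision. To our knowledge, it was not known whether the pseudo-outcome construction itself loses anything.

We show that it does, and we determine the loss up to logarithmic factors. Long chains of pseudo-outcome updates have minimax error $s^{2/3}p^{1/3}/n$. This lies strictly between the rate for separable penalties and the rate with full access to earlier data.

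Several ideas in the proofs come from other fields. The entropy balance is a version of the one used for feedback control by Touchette and Lloyd (2000). Spreading an information budget over the possible locations of a signal follows Shamir (2014). Signalling through the quantity one is trying to keep small goes back to Witsenhausen (1968). The sketch is of the type used by Alon et al. (1999) and Charikar et al. (2002).

Section 2 sets up the problem and states the main theorem. Section 3 compares it with separable penalties and with full data access. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Repeated Transfer Learning through Pseudo-Outcomes

Sites $k=1,\dots,K$ are visited in order. Site $k$ has outcomes $Y_k\in\mathbb R^n$ and a design matrix $\Phi_k\in\mathbb R^{n\times p}$. Each row of $\Phi_k$ summarizes the covariates and treatment of one patient, and the number of treatment arms is arbitrary. We condition on the designs and use the linear $Q$-function model
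$$
Y_k=\Phi_k\beta_k+\varepsilon_k,\qquad \beta_k=\beta_{k-1}+\theta_k\quad(k\ge2).
$$
The estimated ITR at a site selects the treatment with the largest fitted $Q$-value.

A *pseudo-outcome rule* $\psi$ starts from $\hat\beta_0=0$ and sets
$$
\tilde Y_k=Y_k-\Phi_k\hat\beta_{k-1},\qquad \hat\beta_k=\hat\beta_{k-1}+\psi_k(\tilde Y_k,U). \tag{1}
$$
Here $U$ is a random seed that the sites share and that is independent of the data. The maps $\psi_k$ are arbitrary measurable functions, which may depend on all the designs and on $s$, $K$ and the noise level.

RTL is the case
$$
\psi_k\in\arg\min_\theta\ \|\tilde Y_k-\Phi_k\theta\|^2+\lambda_k\sum_j w_{kj}|\theta_j| ,
$$
with weights and tuning parameters computed from the pseudo-outcomes in any way, including cross-validation. The rules (1) are exactly the translation equivariant updates: adding $a$ to $\hat\beta_{k-1}$ and $\Phi_ka$ to $Y_k$ adds $a$ to $\hat\beta_k$.

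We work under the following conditions.

* **(A1)** The errors $\varepsilon_k$ are independent $N(0,\sigma^2I_n)$.
* **(A2)** The eigenvalues of each $\hat\Sigma_k=\Phi_k^{\mathsf T}\Phi_k/n$ lie in $[b,B]$, where $b>0$.
* **(A3)** Each shift $\theta_k$ has at most $s$ nonzero entries, where $1\le s\le p$.

**Remark.** The vector $\beta_1$ and the sizes of the shifts are unrestricted. Condition (A2) is the sample version of the eigenvalue condition of Oh and Qian (2025). The lower bound in Theorem 1 uses only the upper limit $B$, so it also holds when $p>n$.

The risk of a rule is
$$
\mathcal R(\psi)=\sup\ \frac1K\sum_{k=1}^K E\|\hat\beta_k-\beta_k\|^2 ,
$$
where the supremum is over deterministic sequences satisfying (A3). We write $L=1+\log p$, and $c,C$ denote positive absolute constants.

**Theorem 1.** *Under (A1)–(A3), for every $K\ge1$,*
$$
\frac{c\,\sigma^2}{Bn}\Big(\frac pK+s^{2/3}p^{1/3}\Big)\ \le\ \inf_\psi\mathcal R(\psi)\ \le\ \frac{C\sigma^2L^6}{bn}\Big(\frac pK+s^{2/3}p^{1/3}\Big),
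$$
*where the infimum is over all pseudo-outcome rules. The lower bound remains valid if each site also sends the next one a message of at most $s^{2/3}p^{1/3}$ bits, with its update and message computed from $\tilde Y_k$, $U$ and the message it received.*

**Remarks.**

1. The term $p/K$ is the cost of starting the chain. The other term remains however many sites take part.

2. Here is an informal account of the exponent. Let the error be $R\sigma^2/n$. A site sees earlier work only through $\beta_k-\hat\beta_{k-1}$, observed in noise, and so it can hand on about $R/p$ nats per coefficient. A shift of one standard error then survives for about $\sqrt{p/R}$ sites. This forces $R\gtrsim s\sqrt{p/R}$.

3. The rule attaining the upper bound keeps running means of most coefficients. It uses the remaining ones as memory, by adding random projections of the residuals to them. These additions are too small for a single site to read. Later sites amplify them gradually, decode which coefficients have shifted, and erase them.

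4. The upper bound gives a regret bound. For a new patient at each site, suppose that the linear model holds, that $E(\Phi\Phi^{\mathsf T})\preceq BI$, and that every treatment has probability at least $1/S$. Suppose also that the gap between the best and the best suboptimal mean outcome is at most $\epsilon$ with probability at most $C_0\epsilon^\eta$, for all $\epsilon>0$. Theorem 3.1 of Qian and Murphy (2011) bounds the loss in value by $C'\{E(\hat Q-Q^o)^2\}^{(1+\eta)/(2+\eta)}$, where $C'$ depends only on $S$, $C_0$ and $\eta$. By Jensen's inequality, the expected regret averaged over sites is at most $C'\{B\mathcal R(\psi)\}^{(1+\eta)/(2+\eta)}$. In a long chain, the $p$ in the bound of Oh and Qian (2025) is thus replaced by $L^6s^{2/3}p^{1/3}$.

## 3 Comparison with Other Methods

### 3.1 Separable penalties

Let $\hat\Sigma_k=I$ for all $k$, and put $r_k=\Phi_k^{\mathsf T}\tilde Y_k/n$. Call a rule *separable* if the $j$th coordinate of $\psi_k$ depends only on $r_{kj}$ and $U$. With tuning parameters fixed in advance, this class contains the Lasso, the elastic net, SCAD, and the adaptive Lasso with elastic net weights.

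**Theorem 2.** *Assume (A1), (A3) and $\hat\Sigma_k=I$ for all $k$. Then*
$$
\frac{c\,\sigma^2}{nL}\Big(\frac pK+\sqrt{sp}\Big)\ \le\ \inf_{\psi\ \mathrm{separable}}\mathcal R(\psi)\ \le\ \frac{C\sigma^2L}{n}\Big(\frac pK+\sqrt{sp}\Big).
$$
*The upper bound is attained by*
$$
\psi_k=r_k-(1-\gamma_k)\tilde r_k,\qquad \gamma_k=1/\min\{k,\lceil\sqrt{p/s}\,\rceil\}, \tag{2}
$$
*where $\tilde r_k$ is $r_k$ with each coordinate clipped to $[-2\sigma\sqrt{L/n},\,2\sigma\sqrt{L/n}]$.*

Rule (2) is least squares on the pseudo-outcomes with a Huber penalty, which is quadratic near zero and linear elsewhere. It reacts to large residuals as the Lasso does, and it also adjusts every coefficient slightly at every site.

### 3.2 Access to all earlier data

The next benchmark follows from a standard argument with confidence intervals (Goldenshluger and Nemirovski, 1997). We include it only for comparison.

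**Proposition 3.** *Assume (A1)–(A3), and let $\hat\beta_k$ depend on all of $Y_1,\dots,Y_k$ and on $U$. The minimax risk lies between $c\sigma^2(p/K+s)/(Bn)$ and $C\sigma^2L^2(p/K+s)/(bn)$.*

**Table 1.** Minimax rates for $K\ge p/s$ and orthogonal designs, up to logarithmic factors.

| Method | Risk in units of $\sigma^2/n$ | Gain over one site |
|---|---|---|
| Target data only | $p$ | $1$ |
| Separable pseudo-outcome rules | $s^{1/2}p^{1/2}$ | $(p/s)^{1/2}$ |
| All pseudo-outcome rules | $s^{2/3}p^{1/3}$ | $(p/s)^{2/3}$ |
| All earlier data | $s$ | $p/s$ |

When $s$ coefficients change at each site, a typical coefficient stays constant for $p/s$ sites. Table 1 shows that a chain of pseudo-outcome updates effectively pools only $(p/s)^{2/3}$ of them.

## 4 Discussion

We have determined the minimax rate of repeated transfer through pseudo-outcomes, up to logarithmic factors. The loss relative to full data access comes from the construction itself. The more accurate the transferred vector is, the less its errors can tell the next site.

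The results have limitations. The rule behind Theorem 1 has very large constants, and its role is to show that the exponent in the lower bound is correct. Rule (2) is the practical one, although we have not evaluated it numerically. Both use knowledge of $s$ and $\sigma$. The lower bounds concern estimation of the $Q$-function, and we do not claim matching lower bounds for regret. Finally, some restriction such as equivariance is needed, since an unrestricted update could encode the whole history in the remote digits of $\hat\beta_k$. The sharp logarithmic factors and the case of non-Gaussian errors remain open.

## Appendix

### A.1 Reduction to unit noise

Let $x=\beta_k-\hat\beta_{k-1}$. From an observation $r\sim N(x,\sigma^2I/(Bn))$ one can simulate $\tilde Y_k$, by adding independent $N(0,\sigma^2\{I-\Phi_k\Phi_k^{\mathsf T}/(Bn)\})$ noise to $\Phi_kr$. Conversely, adding independent $N(0,\sigma^2(b^{-1}I-\hat\Sigma_k^{-1})/n)$ noise to the least squares coefficients of $\tilde Y_k$ gives an $N(x,\sigma^2I/(bn))$ vector. The added noise can be made part of $U$. In the setting of Theorem 2, $r_k$ already has this form.

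After rescaling, it therefore suffices to study the errors $e_t=\beta_t-\hat\beta_t$ in the model
$$
x_t=e_{t-1}+\theta_t,\qquad r_t=x_t+Z_t,\qquad e_t=x_t-\psi_t(r_t,U), \tag{3}
$$
where $x_1=\beta_1$ and the $Z_t$ are independent $N(0,I_p)$.

### A.2 Proof of the lower bounds

Every method, even one that sees all earlier data, satisfies
$$
\mathcal R\ge\max\{p/K,\ s\}. \tag{4}
$$
Indeed, the minimax risk at site 1 is $p$. For the second bound, give the first $s$ coordinates of all the $\beta_t$ independent $N(0,\tau^2)$ priors, set the others to zero, and let $\tau\to\infty$.

For the main term we use the following prior. Let $\beta_1\sim N(0,I_p)$, and fix $\delta\in(0,1]$ and $s$ disjoint groups of $q=\lfloor p/s\rfloor$ coordinates. Independently for each site $t\ge2$ and each group, with probability $1/2$ one uniformly chosen coordinate of the group increases by $\delta$. Otherwise the group is unchanged.

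The Bayes risk of a randomized rule is an average over $U$. It is therefore enough to bound the Bayes risk $R$ of a deterministic rule, and we may assume $R<\infty$.

In Lemmas 1 and 2 the shift sequence $\theta$ is fixed in the support of the prior, while $\beta_1$ remains random. Define
$$
D_{tj}=\mathrm{KL}\big(\mathcal L(r_{tj},e_t)\,\big\|\,N(0,1)\otimes\mathcal L(e_t)\big),\qquad
\kappa_{tj}=D_{tj}+Ex_{tj}^2+Ee_{tj}^2 ,
$$
where $\mathcal L$ denotes the law.

**Lemma 1 (entropy balance).** $\displaystyle\sum_{t=2}^K\sum_j\kappa_{tj}\le4\sum_{t=1}^KE\|e_t\|^2+4Ks.$

*Proof.* Let $h$ denote differential entropy. The map $(x_t,Z_t)\mapsto(x_t,r_t)\mapsto(e_t,r_t)$ is a composition of two shears. It is a bijection preserving Lebesgue measure, so
$$
h(e_t,r_t)=h(x_t)+h(Z_t).
$$
Also $h(x_{t+1})=h(e_t)$. All these entropies are finite by induction, since second moments are finite and $h(e_t)\ge h(e_t,r_t)-h(r_t)$.

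Put $D_t=\mathrm{KL}(\mathcal L(r_t,e_t)\,\|\,N(0,I_p)\otimes\mathcal L(e_t))$. Since $E\|r_t\|^2=E\|x_t\|^2+p$,
$$
D_t=h(Z_t)+\tfrac12E\|x_t\|^2-h(r_t\mid e_t)=\tfrac12E\|x_t\|^2+h(e_t)-h(x_t). \tag{5}
$$
The entropies telescope. Because $x_1\sim N(0,I_p)$, we have $h(e_K)-h(x_1)\le\frac12E\|e_K\|^2-\frac12E\|x_1\|^2$. Hence
$$
\sum_{t=1}^KD_t\le\tfrac12E\|e_K\|^2+\tfrac12\sum_{t=2}^KE\|x_t\|^2 .
$$
Relative entropy with respect to a product measure is superadditive. Applying this given $e_t$ yields $\sum_jD_{tj}\le D_t$. The lemma follows from $\|x_t\|^2\le2\|e_{t-1}\|^2+2s$. ∎

**Lemma 2 (a shift persists).** *Let $e'_t$ be the errors when $\delta$ is added to $\theta_{kj}$, where $k\ge2$. For $t\ge k$,*
$$
P(e'_{tj}\le\delta/2)\le\sum_{i=k}^t\rho_{ij}
$$
*in each of the following cases:*

*(a) the rule is arbitrary, $\delta=1$, and $\rho_{ij}=C\sqrt{\kappa_{ij}}$;*

*(b) the rule is separable, $\delta=L^{-1/2}$, and $\rho_{ij}=C(L\kappa_{ij}+1/p)$.*

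*Proof of (a).* Let $\mathbf 1_j$ be the $j$th unit vector. From site $k$ on, $e'_i-\mathbf 1_j$ obeys (3) with the original shifts and with $Z_i+\mathbf 1_j$ in place of $Z_i$, starting from $e_{k-1}$. Markov kernels contract total variation, so
$$
\mathrm{TV}\big(\mathcal L(e'_t-\mathbf 1_j),\mathcal L(e_t)\big)\le\sum_{i=k}^t\tau_i,\qquad
\tau_i=\mathrm{TV}\big(\mathcal L(x_i-\psi_i(r_i+\mathbf 1_j)),\mathcal L(e_i)\big).
$$
Each $\tau_i$ involves only the original chain. Since $P(e_{tj}\le-1/2)\le2\sqrt{\kappa_{tj}}$, it remains to show that $\tau_i\le C\sqrt{\kappa_{ij}}$.

Drop the index $i$ and let $f(z)=\exp(z-1/2)$. The Gaussian change of measure gives
$$
\tau=\sup_A\big\{E[f(Z_j);\,e\in A]-P(e\in A)\big\}.
$$
Let $F=\{|x_j|\le1\}$. We have $f(r_j)=f(Z_j)\exp(x_j)$, and $Z_j$ is independent of $x_j$. Therefore
$$
E[f(Z_j);\,e\in A]\le E[f(r_j);\,e\in A,\,F]+3E|x_j| .
$$
Let $P_F$ be the sub-probability law of $(r_j,e)$ on $F$, and let $P_0=N(0,1)\otimes\mathcal L(e)$. The integral of $f$ over $\mathbb R\times A$ under $P_0$ is $P(e\in A)$. Thus
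$$
\tau\le\int f\,|dP_F-dP_0|+3\sqrt{\kappa_j}.
$$
Squared Hellinger distance is at most relative entropy, so
$$
\|\sqrt{dP_F}-\sqrt{dP_0}\|_2\le\sqrt{D_j}+\sqrt{P(F^c)}\le2\sqrt{\kappa_j}.
$$
Moreover $\int f^2dP_F\le\exp(3)$ and $\int f^2dP_0=\exp(1)$. The Cauchy–Schwarz inequality now gives $\int f\,|dP_F-dP_0|\le C\sqrt{\kappa_j}$.

*Proof of (b).* Drop the index $j$, so that all variables are scalar. For any square integrable $W$, the Cauchy–Schwarz and Pinsker inequalities give
$$
E\big|E[W\mid r_i]-EW\big|=\sup_{|f|\le1}\mathrm{Cov}(f(r_i),W)\le\sqrt{2I(W;r_i)\,EW^2},
$$
where $I$ is mutual information. By separability, $\psi_i(r_i)=E[x_i\mid r_i]-E[e_i\mid r_i]$. Also $I(x_i;r_i)\le Ex_i^2/2$ and $I(e_i;r_i)\le D_{ij}$. With $a_i=E\psi_i(r_i)$, it follows that
$$
E|\psi_i(r_i)-a_i|\le\kappa_{ij}.
$$

Run both chains with the same noise. Let $\Delta_i=e'_i-e_i$ for $i\ge k$, and put $\Delta_{k-1}=\delta$. Then
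$$
\Delta_i-\Delta_{i-1}=\psi_i(r_i)-\psi_i(r_i+\Delta_{i-1}).
$$
Let $\varphi_i(r)=\min\{1,|\psi_i(r)-a_i|/\delta\}$. For fixed $x$ and $|\Delta|\le2\delta$, change measure and split at $|Z|=4/\delta$ to obtain
$$
E\varphi_i(x+\Delta+Z)\le\exp(8)\,E\varphi_i(x+Z)+P(|Z|>2/\delta).
$$
The last probability is at most $1/p$. Conditioning on the past, we find that
$$
G_i=\min\{1,|\Delta_i-\Delta_{i-1}|/\delta\}\,\mathbf 1\{|\Delta_{i-1}|\le2\delta\}
$$
has mean at most $C\kappa_{ij}/\delta+1/p$.

If $\Delta_i$ leaves $[3\delta/4,5\delta/4]$ by site $t$, then $\sum_{i=k}^tG_i\ge1/4$. If it does not, then $e'_t\le\delta/2$ forces $e_t\le-\delta/4$, which has probability at most $16L\kappa_{tj}$. Markov's inequality finishes the proof. ∎

**Counting the shifts that persist.** Now let $\theta$ be random, and put
$$
\bar\rho=\frac1{Kp}\,E\sum_{i=2}^K\sum_j\rho_{ij},\qquad T=\Big\lfloor\min\Big\{q,\ \frac K2,\ \frac1{32\bar\rho}\Big\}\Big\rfloor .
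$$
Suppose $T\ge1$. Fix $t>T$ and a coordinate $j$ in one of the groups. Let $N$ count its shifts at sites in $(t-T,t]$. Then $\alpha=EN=T/(2q)\le1/2$ and $E\binom N2\le\alpha^2/2\le\alpha/4$.

Given that $j$ shifts at site $k$, the remaining shifts have the prior law conditioned on no shift in its group at site $k$. That event has probability $1/2$, so Lemma 2 gives
$$
P(e_{tj}>\delta/2\mid j\text{ shifts at }k)\ge1-2\sum_{i=k}^tE\rho_{ij}.
$$
Since $N\le1+\binom N2$,
$$
P(e_{tj}>\delta/2)\ge E[N;\,e_{tj}>\delta/2]-\frac\alpha4\ge\alpha\Big(\frac34-2\sum_{i=t-T+1}^tE\rho_{ij}\Big).
$$
Sum over $t>T$ and the $sq\ge p/2$ grouped coordinates:
$$
\frac{4KR}{\delta^2}\ge\alpha\Big(\frac38Ksq-2TKp\bar\rho\Big)\ge\frac{\alpha Ksq}4=\frac{KsT}8 .
$$
Thus $R\ge\delta^2sT/32$, which also holds when $T=0$. Removing the rounding in $T$,
$$
R+s\ge c\,\delta^2\min\{p,\ sK,\ s/\bar\rho\}. \tag{6}
$$

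By Lemma 1, $\bar\rho\le C\sqrt{(R+s)/p}$ in case (a) and $\bar\rho\le CL(R+s)/p$ in case (b). Substituting in (6) gives, respectively,
$$
R+s\ge c\min\{sK,\,s^{2/3}p^{1/3}\}\qquad\text{and}\qquad R+s\ge\frac cL\min\{sK,\sqrt{sp}\}.
$$
Add $p/K$ to both sides and use $sK+p/K\ge\sqrt{sp}\ge s^{2/3}p^{1/3}$. Together with (4), this proves the lower bounds of Theorems 1 and 2.

**Messages.** Suppose site $t$ also sends a message $M_t$ of at most $M=s^{2/3}p^{1/3}$ bits. Use $(e_t,M_t)$ in place of $e_t$ as the Markov state and in the definitions of $D_t$ and $D_{tj}$. The shear identity holds given $M_{t-1}$, so
$$
h(r_t\mid e_t,M_t)\ge h(r_t\mid e_t,M_{t-1})-M\ge h(x_t)+h(Z_t)-h(e_t)-2M .
$$
Thus the right side of (5) increases by at most $2M$, and Lemma 2(a) is unchanged. Now (6) holds with $\bar\rho\le C\sqrt{(R+s+M)/p}$. Considering the cases $R+s\ge M$ and $R+s<M$ gives the same lower bound. ∎

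### A.3 Proof of the upper bound in Theorem 2

We first record identities that are used again in A.4. Let $\tilde r_t$ be $r_t$ clipped to $[-\Lambda,\Lambda]$, and consider one coordinate. Subtracting $r_t-\tilde r_t$ from $x_t$ leaves $\tilde r_t-Z_t$, which is the projection of $x_t$ onto $[-Z_t-\Lambda,-Z_t+\Lambda]$. Rule (2) then subtracts $\gamma_t\tilde r_t$, where $\gamma_1=1$. Put
$$
\bar Z_t=(1-\gamma_t)\bar Z_{t-1}+\gamma_tZ_t,\qquad \xi_t=Z_t-\bar Z_{t-1},\qquad d_t=e_t+\bar Z_t ,
$$
with $\bar Z_0=0$. Then $d_1=0$. For $t\ge2$, let $u_t$ be the projection of $d_{t-1}+\theta_t$ onto $[-\xi_t-\Lambda,-\xi_t+\Lambda]$. Direct substitution gives
$$
\tilde r_t=u_t+\xi_t,\qquad d_t=(1-\gamma_t)u_t . \tag{7}
$$

Take $\Lambda=2\sqrt L$ and $\gamma_t=1/\min\{t,H\}$ with $H=\lceil\sqrt{p/s}\,\rceil$. Then $\mathrm{Var}\,\bar Z_t\le\gamma_t$ and $\mathrm{Var}\,\xi_t\le2$. A coordinate that shifts at site $t$ has $Eu_t^2\le E(\Lambda+|\xi_t|)^2\le CL$. Any other coordinate has $u_t^2\le d_{t-1}^2+(|\xi_t|-\Lambda)_+^2$, and the last term has mean at most $C/p$. Summing over coordinates,
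$$
E\|d_t\|^2\le(1-1/H)\big(E\|d_{t-1}\|^2+CsL\big).
$$
Hence $E\|d_t\|^2\le CHsL$, and the risk is at most $C(HsL+pL/K+p/H)$. ∎

### A.4 Proof of the upper bound in Theorem 1

Let $C_1\ge125$ and $C_2$ be sufficiently large absolute constants. Set
$$
g=5\sqrt L,\qquad \Lambda=C_1L,\qquad T=\big\lfloor (p/s)^{1/3}/\Lambda\big\rfloor,\qquad H=T^2,\qquad m=\lceil324g^2p/T\rceil ,
$$
and $\nu=2\exp(-g^2/2)\le p^{-12}$. If $T<C_2L^2$, then the rule $\psi_t=r_t$ has risk $p\le CL^6s^{2/3}p^{1/3}$. So assume $T\ge C_2L^2$. Define
$$
T_\ell=16^\ell T,\qquad \delta_\ell=\frac{\Lambda}{6\cdot4^{\ell}}=\frac\Lambda6\sqrt{T/T_\ell},
$$
and let $J$ be the largest $\ell$ with $T_\ell\le H$.

The rule restarts every $H$ sites. We show that one such epoch has total expected squared error at most $CpL^4$. This gives $\mathcal R\le CL^4(p/K+p/H)$, and $p/H\le CL^2s^{2/3}p^{1/3}$.

**The rule.** Number the sites of the epoch $t=1,\dots,H$. For each level $\ell=1,\dots,J$, use $U$ to choose three *banks* of $m$ coordinates, uniformly at random and all disjoint. This is possible because $3Jm\le CL^2p/T\le p/2$. Coordinates in a bank are *cells*, and the others are *ordinary*.

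At every site and in every coordinate, first subtract $r_t-\tilde r_t$ from the error, as in A.3. Each further change below is a function of $\tilde r_t$, $t$ and $U$, so the result is a pseudo-outcome rule.

At level $\ell$, cut the epoch into consecutive windows of $T_\ell$ sites, the last possibly incomplete. In each window one of the three banks, taken in rotation, starts the following cycle of three windows. Until its first cycle, a bank repeats step 1.

1. *Erase.* At the $w$th site of the window, subtract $\tilde r_{ti}/w$ from the error of each cell $i$.

2. *Write.* At each site, add $\langle\omega_i,\tilde r_t\rangle/(T_\ell\sqrt p)$ to the error of cell $i$. The inner product runs over ordinary coordinates. The rows $\omega_i$ consist of independent random signs, drawn from $U$ afresh for each cycle.

3. *Amplify.* When $w\ge1$ sites of the window remain after the current one, add $(\sqrt{(w+1)/w}-1)\tilde r_{ti}$ to the error of cell $i$.

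The last site $t$ of a cycle *reads* the bank. It sets $c_i=\tilde r_{ti}$ and computes, for each ordinary $j$,
$$
\hat r_j=\frac1m\sqrt{\frac p{T_\ell}}\ \sum_{i\in\text{bank}}\omega_{ij}c_i .
$$

In an ordinary coordinate $j$, every site subtracts $\tilde r_{tj}/t$ from the error. It then goes through its reads in order of level. If a read of level $\ell$ has $|\hat r_j|>13\delta_\ell$, the site also subtracts $\delta_\ell\,\mathrm{sign}(\hat r_j)$. We call this a *move* of level $\ell$.

**Step 1: the noise and the banks.** Use the notation of A.3 with $\gamma_t=1/t$. Then $\bar Z_t$ is the running mean, and the $\xi_t$ are independent with variance at most 2 in each coordinate. Call a cell *hit* if its coefficient shifts at one of the sites $2,\dots,H$. Let $\mathcal G$ be the event that both of the following hold.

* In each coordinate, the following Gaussian variables are at most $g$ standard deviations in absolute value: all sums of $Z_t$ and of $\xi_t$ over intervals of sites, and all initial partial sums of $(\sqrt{w+1}-\sqrt w)Z_t$ in amplification windows.
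* Each bank has at most $6m/T$ hit cells.

The first condition fails with probability at most $3p^3\nu$. At most $sH\le p/T$ coordinates shift, so the number of hit cells in a bank is hypergeometric with mean at most $m/T$. By the Chernoff bound, it exceeds $6m/T$ with probability at most $2^{-6m/T}\le\nu$. Hence $P(\mathcal G^c)\le4p^3\nu$. In Steps 2 and 3 we work on $\mathcal G$.

**Step 2: accurate reads remove the shifts.** Call a read of level $\ell$ *accurate* if $|\hat r_j-\bar u_j|\le\delta_\ell$ for all ordinary $j$. Here $\bar u$ is the average of $u_t$ over the write window of that cycle. We claim that, as long as all reads have been accurate,
$$
\|u_t\|^2\le p/H\quad\text{and}\quad\|d_t\|^2\le p/H , \tag{8}
$$
with norms taken over ordinary coordinates.

Fix an ordinary coordinate. By (7), $d_{t-1}$ becomes $d_t$ through a shift, a projection that gives $u_t$, a multiplication by $1-1/t$, and the moves at site $t$. Call the running value the *deviation*. On $\mathcal G$, the interval of projection contains $[-\Lambda/2,\Lambda/2]$, and $\Lambda/2=12\delta_1$.

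Until the coordinate first shifts at a site $t\ge2$, the deviation is zero and there are no moves. After that, define its *age* as the number of sites since its latest shift.

*(i) A move of level $\ell$ at age at least $4T_\ell$ is directed toward zero, preserves the sign of the deviation, and leaves its absolute value at least $3\delta_\ell$.*

We use induction on $\ell$. Suppose the move is at site $t$ and, by symmetry, that $\hat r>13\delta_\ell$. By accuracy, $u_{t'}>12\delta_\ell$ for some $t'\in(t-2T_\ell,t)$. Consider the operations from then up to and including the move.

* There is no shift.
* A projection either leaves a positive deviation unchanged or leaves it at least $12\delta_\ell$. A move of a lower level also leaves it at least $12\delta_\ell$, by induction, because the age exceeds $2T_\ell\ge4T_{\ell-1}$.
* The multiplications have product $(t'-1)/t\ge1/2$.
* There are at most two moves of each level $\ell'\ge\ell$, with total size less than $3\delta_\ell$.

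So the deviation stays at least $6\delta_\ell-3\delta_\ell$ throughout, which proves (i).

*(ii) For $0\le\ell\le J$, the absolute deviation is at most $16\delta_\ell$ at all ages of at least $64T_\ell$.*

At any age, the absolute deviation after the projection is at most $3\Lambda/2$, and after the moves it is at most $2\Lambda\le16\delta_0$. This settles $\ell=0$.

Let $\ell\ge1$. By induction, the absolute deviation is at most $64\delta_\ell$ at age $4T_\ell=64T_{\ell-1}$. By (i), from then until the next shift its positive part can increase only through moves of levels $\ell'>\ell$ made at ages below $4T_{\ell'}$. There are at most four of these per level, with total size at most $4\delta_\ell/3$.

Suppose the deviation exceeds $16\delta_\ell$ at some age of at least $64T_\ell$. Then it has exceeded $14\delta_\ell$ ever since age $4T_\ell$. Each of the 58 reads of level $\ell$ at ages in $[6T_\ell,64T_\ell)$ therefore caused a downward move. The deviation is then at most $(64+4/3-58)\delta_\ell$, a contradiction. Negative deviations are symmetric, so (ii) holds.

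It follows that $u_t^2$ and $d_t^2$ are at most $C\Lambda^2T/(T+a)$ at age $a$. At a given site, at most $s$ coordinates have any given age. Both squared norms in (8) are therefore at most
$$
Cs\Lambda^2TL\le\frac{CL}{\Lambda}\cdot\frac pH ,
$$
where we used $s\Lambda^3T^3\le p$. This constant $C$ does not depend on $C_1$, so (8) holds when $C_1$ is large.

**Step 3: the reads are accurate.** Fix a cycle of level $\ell$. Condition on the noise, the banks, and the signs of all other cycles. This determines the ordinary coordinates and all reads through the end of its write window. Suppose those reads were accurate.

By (7), (8) and the definition of $\mathcal G$, every initial segment $I$ of the write window satisfies
$$
\Big\|\sum_{t\in I}\tilde r_t\Big\|\le T_\ell\sqrt{p/H}+g\sqrt{2pT_\ell}\le2g\sqrt{pT_\ell},
$$
again with the norm over ordinary coordinates. Call the row $\omega_i$ *regular* if every cumulative amount written to cell $i$ is at most $2g^2/\sqrt{T_\ell}$ in absolute value. By Hoeffding's inequality, a row is irregular with probability at most $p\nu$.

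Consider a cell that is not hit and has a regular row. The first erasing site resets its error to $-Z_t$. As long as no later clipping occurs, its error behaves as follows.

* During erasure it is minus a running mean of the noise, of size at most $g/\sqrt w$.
* During writing its size is at most $3g^2/\sqrt{T_\ell}$.
* During amplification, $\sqrt w\,e_t=\sqrt{w+1}\,e_{t-1}+(\sqrt{w+1}-\sqrt w)Z_t$ for $w\ge1$. The noise terms have total variance at most $L$, so its size is at most $4g^2/\sqrt{\max\{w,1\}}$.

Since $4g^2+g\le\Lambda$, induction over sites shows that no later clipping does occur. Therefore
$$
c_i=\sqrt{T_\ell/p}\ \langle\omega_i,\bar r\rangle+\zeta_i , \tag{9}
$$
where $\bar r$ is the average of $\tilde r_t$ over the write window and $\zeta_i$ depends only on the noise.

Now consider any cell, and let $c_i^\pm$ be its reading when $\omega_{ij}$ is set to $\pm1$. Changing this sign changes the written amounts by at most $2\Lambda/\sqrt p$ in total. Shifts and projections do not increase differences, and amplification multiplies them by at most $\sqrt{T_\ell}$. So the quantity
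$$
\tfrac12\sqrt{p/T_\ell}\,(c_i^+-c_i^-)
$$
is always at most $\Lambda$ in absolute value. Its mean is $\sqrt{p/T_\ell}\,E[\omega_{ij}c_i]$. For a cell that is not hit, (9) shows that it equals $\bar r_j$ except with probability $2p\nu$. Consequently
$$
|E\hat r_j-\bar r_j|\le2\Lambda(6/T+2p\nu)\le14\Lambda/T\le\delta_\ell/3 ,
$$
because $\delta_\ell\ge\Lambda/(6\sqrt T)$ and $C_2$ is large.

Under our conditioning, the terms $\omega_{ij}c_i$ are independent across cells and bounded by $\Lambda$. Except with probability $\nu$, Hoeffding's inequality gives
$$
|\hat r_j-E\hat r_j|\le g\Lambda\sqrt{p/(mT_\ell)}\le\delta_\ell/3 .
$$
Finally, $|\bar r_j-\bar u_j|\le g\sqrt{2/T_\ell}\le\delta_\ell/3$ on $\mathcal G$.

Thus, except with conditional probability $2p^2\nu$, all rows of the cycle are regular and its read, if reached, is accurate. There are at most $p$ cycles. A union bound over the first cycle to fail shows that, with probability at least $1-6p^{-9}$, the event $\mathcal G$ holds, all rows are regular, and all reads are accurate.

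**Step 4: the cost of an epoch.** On this event the total squared error has three parts.

* Ordinary coordinates have $e_t=d_t-\bar Z_t$. By (8), they contribute at most $\sum_{t\le H}(2p/H+2pg^2/t)\le CpL^2$.
* A cell that is not hit contributes at most $Cg^4L$ per window, by the bounds in Step 3. There are at most $3m\sum_\ell\lceil H/T_\ell\rceil\le CpL$ pairs of a cell and a window. These contribute at most $CpL^4$.
* There are at most $18Jm/T\le CL^2p/H$ hit cells. Each has error at most $3\Lambda$ at each site, so together they contribute at most $CpL^4$.

Off this event we still have $|e_{tj}|\le|Z_{tj}|+3\Lambda\sqrt p$. By the Cauchy–Schwarz inequality, its complement adds at most $C\Lambda^2$ to the expected total. The epoch therefore costs at most $CpL^4$. ∎

### A.5 Proof of Proposition 3

The lower bound is (4). For the upper bound, the reduction of A.1 provides observations $y_t=\beta_t+Z_t$. Take $g$ and $\nu$ as in A.4. In each coordinate, let $\bar y_w$ be the mean of the last $w$ observations. Start from zero and project successively onto the intervals $[\bar y_w-g/\sqrt w,\ \bar y_w+g/\sqrt w]$ for $w=\min\{t,p\},\dots,1$.

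Suppose the coordinate has been constant over the last $a\ge1$ sites. Except with probability $p\nu$, all intervals with $w\le\min\{a,p\}$ contain the true value. The squared error is then at most $4g^2/\min\{a,p\}$. In every case the absolute error is at most $g+|Z_t|$, so the exceptional events add at most $CL$ to the risk.

Across all coordinates there are at most $p+sK$ constant stretches. The sum of $1/\min\{a,p\}$ over sites and coordinates is therefore at most $(p+sK)L+K$. This gives a risk of at most $CL^2(p/K+s)$. ∎
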